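# Analysis of MILP Relaxations for Pooling Problems with a Slater Margin or a Feasibility Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Gupte proved that a piecewise-linear relaxation of the standard pooling problem overestimates the optimal value by a factor of at most $n$, the number of output nodes, and that no fixed relaxation scheme does better on all instances. We refine both halves of this theorem. Let there be $d$ specifications, scaled so that their input values lie in $[0,1]$. Suppose the multicommodity LP relaxation has a solution of nonnegative value that meets every specification constraint with slack $\mu>0$ times the capacity of the output. We prove that the factor is then at most $\min\{n,\,2(6d\lceil 2/\mu\rceil)^{5d+3}\}$, and we find an exactly feasible solution with this guarantee in polynomial time. For arbitrary instances, a similar bound holds if the specifications may be violated by $\epsilon$, and this bound improves as the relaxation is refined.

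The exponent must grow linearly with $d$. For fixed $d$, every fixed scheme loses a factor $\Omega(\min\{n,\mu^{-d}\})$ on some instance with slack $\mu$. For fixed $d\ge17$ and small fixed $\mu$, approximation within some factor $\Omega(\mu^{-(d-4\sqrt d)})$ is NP-hard. Finally, for the $pq$-relaxation with tolerance $\epsilon$, the worst-case exponent of $1/\epsilon$ is $2d\pm O(\log d)$ on instances whose relaxation value is at least $\epsilon^2$ times a trivial upper bound.

*Key words:* Pooling Problem, Piecewise-Linear Relaxation, Slater Condition, Approximation Algorithm

## 1. Introduction: The Pooling Problem and the Factor $n$

### 1.1. The Pooling Problem

An instance $P$ of the standard pooling problem (Haverly 1978) is a network with inputs $I$, pools $L$ and outputs $J$. Arcs lead from inputs to pools, from pools to outputs, and from inputs to outputs. Every arc has a weight $f$ of arbitrary sign, and every node and arc has a finite positive capacity $c$. We write $n=|J|$, and $\Delta$ for the largest in-degree of a pool.

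Input $i$ supplies material of *quality* $\lambda^i\in\mathbb R^d$, the vector of its values for $d\ge1$ specifications. Qualities blend linearly, and the quality at output $j$ must lie in a box $[a^j,b^j]$, called its *window*. Rescaling each specification affinely, we assume throughout that $\lambda^i\in[0,1]^d$.

Let $y$ denote the flows on arcs entering outputs, $v_{ilj}$ the flow on the path $(i,l,j)$, and $q_{il}$ the share of input $i$ in pool $l$. Put
$$Y_j=\sum_i y_{ij}+\sum_l y_{lj},\qquad \Lambda_j=\sum_i\lambda^i\Big(y_{ij}+\sum_l v_{ilj}\Big).$$
With all indices ranging over existing arcs, the $pq$-formulation (Tawarmalani and Sahinidis 2002) reads

$$\max\ \sum_{i,j}f_{ij}y_{ij}+\sum_{i,l,j}(f_{il}+f_{lj})v_{ilj}\tag{1a}$$
$$v_{ilj}=q_{il}y_{lj},\tag{1b}$$
$$q\ge0,\qquad\sum_i q_{il}=1,\qquad \sum_j v_{ilj}\le c_lq_{il},\tag{1c}$$
$$a^jY_j\le\Lambda_j\le b^jY_j,\tag{1d}$$
$$y,v\ge0,\qquad\sum_i v_{ilj}=y_{lj},\qquad\text{no node or arc capacity is exceeded.}\tag{1e}$$

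The objective and the capacity constraints depend only on $y$ and the pool inflows $\sum_jv_{ilj}$. The optimal value is denoted by $z^*$.

The problem is NP-hard with one pool (Alfaki and Haugland 2013) and with one specification (Haugland 2016). Boland et al. (2017) survey polynomially solvable cases, such as a single pool with no direct arcs and a bounded number of specifications.

### 1.2. Piecewise-Linear Relaxations

Following Dey and Gupte (2015), we call the multicommodity linear program (1a), (1d), (1e) the *inconsistent pool-outflow problem* (IPOP). The *$pq$-relaxation* also contains (1c) and the McCormick (1976) inequalities
$$\max\{0,\ y_{lj}+c_{lj}q_{il}-c_{lj}\}\le v_{ilj}\le\min\{y_{lj},\ c_{lj}q_{il}\}.\tag{2}$$
The next definition is theirs, apart from the two parameters at the end.

**Definition 1 (Relaxation Scheme).** A *scheme* $S$ specifies, for each $\theta>0$, continuous piecewise-linear functions on $[0,1]\times[0,\theta]$ with $g^-_\theta(\alpha,\beta)\le\alpha\beta\le g^+_\theta(\alpha,\beta)$. The associated mixed integer linear programming (MILP) relaxation adds to the $pq$-relaxation the constraints
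$$g^-_{c_{lj}}(q_{il},y_{lj})\le v_{ilj}\le g^+_{c_{lj}}(q_{il},y_{lj}).$$
Since (2) is always imposed, we take $g^\pm_\theta$ to be at least as tight as the McCormick envelopes.

1. The scheme has *size* $M\ge4$ if $g_1^-$ and $g_1^+$ together use at most $M$ affine functions.
2. It has *mesh* $h\in(0,1]$ if $|g_\theta^\pm(\alpha,\beta)-\alpha\beta|\le h\beta$ for all $\theta,\alpha,\beta$.

Every scheme has mesh $1$. The common scheme that applies McCormick envelopes on $m$ equal strips of the $\alpha$-axis has size $4m$ and mesh $1/m$. The optimal values satisfy $0\le z^*\le z^S\le z^{pq}\le z^{IPOP}$.

Dey and Gupte (2015) construct, in polynomial time, a feasible solution of value at least $z^{IPOP}/n$. Hence $z^S\le nz^*$. They also show that the supremum of $z^S/z^*$ equals $n$ for every scheme, and that the problem is hard to approximate within $n^{1-\epsilon}$. The survey of Letsios et al. (2020) lists these approximation bounds as the only ones known. Later work includes stronger convex relaxations (Luedtke et al. 2020, Dey et al. 2020) and heuristics that add one output at a time (Xiang et al. 2026).

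### 1.3. Tolerance and Margin

For real $t$, let $P(t)$ be the instance with windows $[a^j-t\mathbf 1,\ b^j+t\mathbf 1]$. Its values are written $z^*(t)$, $z^S(t)$, and so on. A feasible solution of $P(\epsilon)$ satisfies the blending equations and the capacities exactly, and misses the windows of $P$ by at most $\epsilon$.

**Definition 2 (Margin).** The *margin* of $P$ is the largest $\mu\in[0,1]$ for which some $(y,v)$ of nonnegative value satisfies (1e) and
$$a^jY_j+\mu c_j\mathbf 1\ \le\ \Lambda_j\ \le\ b^jY_j-\mu c_j\mathbf 1\qquad\forall j\in J.$$

The margin is a normalized Slater constant of IPOP, and it can be computed by one linear program. The flow that certifies it need not satisfy the bilinear equations.

Tolerances are known to help in polynomial optimization. Bienstock and Muñoz (2018) obtain $\epsilon$-feasible solutions from linear programs whose size is exponential in a treewidth. Our results make no assumption on the structure of the network.

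## 2. Overview of Results

### 2.1. Results on Relaxations

Section 3 shows that, for fixed $d$, a large ratio $z^S/z^*$ requires a small margin. For a fixed scheme, the worst ratio over instances of margin at least $\mu$ lies between $\Omega(\min\{n,\mu^{-d}\})$ and $O(\min\{n,\mu^{-5d-3}\})$. The precise statement contains the theorem of Dey and Gupte as the limit $\mu\to0$. We know of no earlier guarantee independent of $n$ that covers arbitrary standard pooling networks.

The upper bound follows from a comparison of $z^S$ with $z^*(\epsilon)$ that holds for every instance. A direct rounding gives the exponent $d(d+1)$. To make the exponent linear, we first let parts of the flow trade material inside the pools. Afterwards, one price vector for the whole network and one number per pool determine the pool qualities approximately.

Section 4 identifies the leading term $2d$ of the exponent for the $pq$-relaxation with tolerance, provided that the relaxation value is not too small.

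### 2.2. Results on Approximation Algorithms

The rounding of Section 3 runs in polynomial time, even when $d$ is part of the input. It therefore gives a constant-factor approximation algorithm whenever $d$ and $1/\mu$ are bounded. Section 5 proves this, and shows that no polynomial-time algorithm has an exponent sublinear in $d$ unless P = NP.

All our results are worst-case bounds. They improve on $n$ only when $n$ is large in terms of $d$ and the margin or tolerance, and we report no computations.

## 3. Quality of Piecewise-Linear Relaxations

For a positive integer $\nu$, define
$$\rho(\nu)=\min\big\{\nu^{d(d+1)},\ (6d\nu)^{5d+3}\big\}.$$
Our main result is the following.

**Theorem 1 (Quality of Relaxations Under a Tolerance or a Margin).** *Let $S$ be a scheme of size $M$ and mesh $h$.*

1. *For every instance and every $\epsilon>0$, with $s=\min\{1,h\Delta\}$,*
$$z^S\le\min\{n,\ \rho(\lceil s/\epsilon\rceil)\}\ z^*(\epsilon).$$
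2. *For every instance of margin $\mu>0$,*
$$z^S\le\min\{n,\ 2\rho(\lceil 2/\mu\rceil)\}\ z^*.$$
3. *Let $n,d\ge1$ and $\epsilon,\eta\in(0,1)$, and put*
$$\kappa=(1-\eta)\min\Big\{n,\ \Big(\frac{\eta}{40\,d^2\epsilon M\ln M}\Big)^d\Big\}.$$
*Among the instances with $n$ outputs and $d$ specifications, there is one with $z^S\ge\kappa z^*(\epsilon)>0$, and there is one of margin at least $\epsilon$ with $z^S\ge\kappa z^*>0$.*

In a solution of IPOP, call an arc $(l,j)$ with $y_{lj}>0$ a *stream*. Its *composition* is $(v_{ilj}/y_{lj})_i$, and its quality is $p_{lj}=\sum_i\lambda^iv_{ilj}/y_{lj}$. Norms without a subscript are Euclidean. The first two parts of Theorem 1 rest on a rounding result.

**Proposition 1.** *Let $(y,v)$ be feasible for IPOP with value $z\ge0$. Suppose that, for each pool, the qualities of its streams lie in an axis-parallel cube of side $s>0$. Then for every positive integer $\nu$, the instance $P(s/\nu)$ has a feasible solution of value at least $z/\rho(\nu)$.*

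*Proof.* Regard each direct arc $(i,j)$ as passing through a pool of its own, so that all flow passes through pools. Put $\delta=1/(3d\nu)\le1/3$.

*Batches.* Fix an output $j$ with $Y_j>0$. The vector $(y_{lj}/Y_j)_l$, indexed by the streams into $j$, lies in the polytope
$$\Big\{w\ge0:\ \sum_lw_l=1,\ \ \sum_lw_lp_{lj}=\Lambda_j/Y_j\Big\}.\tag{3}$$
By Carathéodory's theorem, it is a convex combination of at most $|L|$ vertices, with positive coefficients. Each vertex has at most $d+1$ positive entries.

Each term of this combination is called a *batch*. A batch $r$ has an output $j(r)$, a vertex $(w_{lr})_l$, and a volume $V_r$ equal to $Y_{j(r)}$ times its coefficient. It draws the amount $y_{lr}=V_rw_{lr}$ from pool $l$. We only consider pairs $(l,r)$ with $y_{lr}>0$. These amounts stay fixed throughout the proof.

*Allocations.* An *allocation* assigns to each pair $(l,r)$ a vector $q^{lr}$ in the convex hull of the stream compositions of pool $l$, subject to
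$$\sum_ry_{lr}q^{lr}_i=\sum_jv_{ilj}\qquad\forall i,l.\tag{4}$$
The *initial* allocation gives $(l,r)$ the composition of the stream $(l,j(r))$. The *value* of batch $r$ is $\sum_ly_{lr}(f_{l\,j(r)}+\sum_if_{il}q_i^{lr})$. By (4), the batch values sum to $z$ in every allocation.

Let $o_l$ be the center of the cube of pool $l$, and define normalized qualities
$$u_{lr}=\frac{2}{ds}\Big(\sum_i\lambda^iq_i^{lr}-o_l\Big).$$
Then $\|u_{lr}\|\le1$. Write $u^0_{lr}$ for these vectors in the initial allocation.

**Claim 1.** *Fix an allocation and a set $R$ of batches. Let $\bar u_l$ be the average of the vectors $u_{lr}$, $r\in R$, with weights $y_{lr}$. Suppose that*
$$\Big\|\sum_lw_{lr}(\bar u_l-u^0_{lr})\Big\|_\infty\le6\delta\qquad\forall r\in R.\tag{5}$$
*Then $P(s/\nu)$ has a feasible solution whose value is the total value of $R$.*

Send $\sum_{r\in R}y_{lr}q_i^{lr}$ along each arc $(i,l)$, and $\sum_{r\in R:\,j(r)=j}y_{lr}$ along each arc $(l,j)$. Flow is conserved at the pools. Let $q$ be the resulting inflow shares, chosen arbitrarily at unused pools, and define the path flows by (1b).

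No arc carries more than it does in $(y,v)$, so (1e) holds, and (1c) follows. The objective value is the total value of $R$. Pool $l$ now has normalized quality $\bar u_l$. By (3) and (5), each batch $r\in R$ delivers a quality within $\ell_\infty$-distance $6\delta\cdot ds/2=s/\nu$ of the original quality at $j(r)$. Averaging over the batches of an output gives (1d) for $P(s/\nu)$. ◇

**Claim 2.** *Let $R$ be a set of batches of total value $z'\ge0$. Color the pairs $(l,r)$, $r\in R$, using at most $Q$ colors at each pool. Then some subset of $R$ uses at most one color at each pool and has value at least $z'/Q^{d+1}$.*

This is the usual random assignment argument for constraint satisfaction. Discard the batches of negative value. Let each pool independently pick one of its colors uniformly at random, and keep a batch if all its colors are picked. A batch uses at most $d+1$ pools, so it is kept with probability at least $Q^{-(d+1)}$. ◇

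**Claim 3.** *The value $z/\nu^{d(d+1)}$ is attainable.*

Use the initial allocation. Cut the cube of each pool into $\nu^d$ equal subcubes, and color $(l,r)$ by a subcube containing its quality. After normalization the subcubes have side $6\delta$. Hence the set given by Claim 2 satisfies (5). ◇

For the second bound we change the allocation. Define the *drift*, the *price* and the *potential* of batch $r$ by
$$e_r=\sum_lw_{lr}(u_{lr}-u^0_{lr}),\qquad\pi_r=-\frac{e_r}{\delta^2},\qquad F_r=\sum_lw_{lr}\|u_{lr}\|^2+\frac{\|e_r\|^2}{\delta^2}.$$
Initially $F_r\le1$.

An *exchange* of amount $\tau\le\min\{y_{lr},y_{lr'}\}$ between two batches $r,r'$ at pool $l$ adds $(\tau/y_{lr})(q^{lr'}-q^{lr})$ to $q^{lr}$ and simultaneously adds $(\tau/y_{lr'})(q^{lr}-q^{lr'})$ to $q^{lr'}$. The result is again an allocation. Put $\xi=u_{lr'}-u_{lr}$ and $\sigma=\tau/y_{lr}$. Expanding the squares shows that $F_r$ changes by
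$$2\sigma w_{lr}\langle u_{lr}-\pi_r,\xi\rangle+\sigma^2w_{lr}\Big(1+\frac{w_{lr}}{\delta^2}\Big)\|\xi\|^2.\tag{6}$$
The change in $F_{r'}$ is symmetric, and no other potential changes.

Call a pair $(l,r)$ *heavy* if $w_{lr}\ge\delta/(d+1)$, and *light* otherwise.

**Claim 4.** *Let there be $T$ batches. At most $8(d+1)T/\delta^7$ exchanges lead to an allocation in which $F_r\le1$ for all $r$, and in which any two heavy pairs $(l,r),(l,r')$ satisfy*
$$\langle u_{lr}-\pi_r,\ u_{lr'}-u_{lr}\rangle>-\delta^2\quad\text{or}\quad\langle u_{lr'}-\pi_{r'},\ u_{lr}-u_{lr'}\rangle>-\delta^2.\tag{7}$$

While two heavy pairs violate (7), perform an exchange between them with $\tau=(\delta^4/8)\min\{y_{lr},y_{lr'}\}$. Since $\|\xi\|\le2$ and $\sigma\le\delta^4/8$, the change (6) is at most
$$\sigma w_{lr}(-2\delta^2+8\sigma/\delta^2)\le-\sigma w_{lr}\delta^2.$$
The same holds for $r'$, so neither potential increases. The batch that draws less from $l$ has $\sigma=\delta^4/8$, so its potential falls by at least $\delta^7/(8(d+1))$. The sum of the potentials starts at no more than $T$ and stays nonnegative. ◇

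**Claim 5.** *The value $z/(6d\nu)^{5d+3}$ is attainable.*

Use the allocation of Claim 4. There $\|e_r\|\le\delta$ and $\|\pi_r\|\le1/\delta$. Choose a maximal set of prices with pairwise distances greater than $\delta$, and call them centers. Comparing volumes of balls shows that there are at most $(1+2/\delta^2)^d\le(3/\delta^2)^d$ centers. Assign each batch to a center within distance $\delta$ of its price. Some center $\pi$ receives batches of total value at least $z(\delta^2/3)^d$. We consider only these batches from now on.

Give all light pairs one special color, and give a heavy pair $(l,r)$ the color
$$\big\lfloor\|u_{lr}-\pi\|^2/\delta^2\big\rfloor.$$
For $\|u\|\le1$, the quantity $\|u-\pi\|^2-\|\pi\|^2$ lies in $[-2/\delta,\ 1+2/\delta]$. The number of colors is therefore at most $4\delta^{-3}+\delta^{-2}+3\le5\delta^{-3}$. Claim 2 yields a set $R$ with at most one color at each pool and with value at least
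$$\frac{z}{(3\delta^{-2})^d(5\delta^{-3})^{d+1}}\ \ge\ \frac{z}{(2/\delta)^{5d+3}}\ =\ \frac z{(6d\nu)^{5d+3}}.$$

It remains to verify (5). Let $(l,r),(l,r')$ be heavy pairs with $r,r'\in R$, and put $\xi=u_{lr'}-u_{lr}$. By symmetry, assume the first alternative in (7). The two pairs have the same color, so
$$\begin{aligned}\delta^2&>\|u_{lr'}-\pi\|^2-\|u_{lr}-\pi\|^2\\&=\|\xi\|^2+2\langle u_{lr}-\pi_r,\xi\rangle+2\langle\pi_r-\pi,\xi\rangle\\&\ge\|\xi\|^2-2\delta^2-2\delta\|\xi\|.\end{aligned}$$
Thus $\|\xi\|<3\delta$.

Within $R$, no pool has both heavy and light pairs. Hence $\|\bar u_l-u_{lr}\|\le3\delta$ for heavy pairs. For light pairs $\|\bar u_l-u_{lr}\|\le2$, and the weights $w_{lr}$ of the light pairs of a batch sum to at most $\delta$. Therefore
$$\Big\|\sum_lw_{lr}(\bar u_l-u^0_{lr})\Big\|\le\|e_r\|+\sum_lw_{lr}\|\bar u_l-u_{lr}\|\le\delta+3\delta+2\delta,$$
and Claim 1 applies. ◇

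Claims 3 and 5 prove the proposition. □

We turn to the lower bound. Dey and Gupte (2015) choose a flow value that avoids the slopes of the relaxation, and then place distinct windows in the resulting gap. The next proof is a quantitative, $d$-dimensional version of their idea. Here and later we use that a cube of side $A$ in $\mathbb R^D$ contains $\lceil A/t\rceil^D$ points whose pairwise $\ell_\infty$-distances exceed $t$.

**Proposition 2.** *With the notation of part 3 of Theorem 1, there is an instance $P$ with $n$ outputs, $d$ specifications, one pool and nonnegative weights such that $z^S\ge\kappa$, $z^*(\epsilon)=1$, and $P(\epsilon)$ has margin at least $\epsilon$.*

*Proof.* Put $\gamma=\eta/(40dM\ln M)$.

**Claim 6.** *There are $\alpha\in[0,1/d]$ and $\beta\in[1-\eta,1]$ such that, for both $\alpha'=\alpha$ and $\alpha'=1-d\alpha$,*
$$g_1^-(\alpha',\beta)<\alpha'\beta-\gamma,\qquad g_1^+(\alpha',\beta)>\alpha'\beta+\gamma.$$

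Draw $\alpha$ and $\beta$ independently and uniformly from their intervals. Either choice of $\alpha'$ has density at most $d$. Let $\psi$ be one of the affine functions used by $g_1^\pm$, with slope $\psi_1$ in its first argument. Given $\beta$, the event $|\psi(\alpha',\beta)-\alpha'\beta|\le\gamma$ has probability at most $\min\{1,\ 2d\gamma/|\psi_1-\beta|\}$. Its unconditional probability is thus at most
$$\frac2\eta\int_0^{\eta/2}\min\Big\{1,\frac{2d\gamma}{t}\Big\}\,dt=\phi\ln\frac e\phi,\qquad\text{where }\ \phi=\frac{4d\gamma}{\eta}=\frac1{10M\ln M}.$$
For $M\ge4$ we have $\ln(e/\phi)<5\ln M$, so this probability is less than $1/(2M)$. There are at most $2M$ such events, and some outcome avoids all of them. The claim follows because $g_1^-\le\alpha'\beta\le g_1^+$. ◇

Let $n'=\min\{n,\lceil\gamma/(d\epsilon)\rceil^d\}$. In the cube $\|x-\alpha\mathbf 1\|_\infty\le\gamma/d$, choose points $x^1,\dots,x^{n'}$ whose pairwise $\ell_\infty$-distances exceed $2\epsilon$. Put $x^j=x^1$ for $n'<j\le n$, and write $x^j_0=1-\sum_{i=1}^dx^j_i$.

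The instance has inputs $0,\dots,d$, where $\lambda^0=0$ and $\lambda^i$ is the $i$th unit vector. All inputs feed one pool, which feeds all outputs. The window of output $j$ is the single point $x^j$. The outputs and their incoming arcs have capacity $1$, and all other capacities equal $n$. The arcs into the first $n'$ outputs have weight $1$, and all other weights are $0$.

Omitting the pool index, set $q=(1-d\alpha,\alpha,\dots,\alpha)$, $y_j=\beta$ and $v_{ij}=\beta x_i^j$. Then $|v_{ij}-q_i\beta|\le\gamma$, so the constraints of the scheme hold by Claim 6. They imply (2), and in particular $0\le v_{ij}\le q_i$. Constraints (1c)–(1e) follow. Hence $z^S\ge\beta n'\ge\kappa$.

In $P(\epsilon)$, the windows of the first $n'$ outputs are disjoint. The pool can fill any one of these outputs, but it cannot serve two. So $z^*(\epsilon)=1$. Finally, the flow $y_j=1$, $v_{ij}=x^j_i$ shows that $P(\epsilon)$ has margin at least $\epsilon$. □

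*Proof of Theorem 1.* The bound $n$ in parts 1 and 2 is that of Dey and Gupte (2015), together with $z^*\le z^*(\epsilon)$.

For part 1, take an optimal solution of the relaxation. For each stream $(l,j)$ and each specification $k$,
$$\Big|(p_{lj})_k-\sum_i\lambda^i_kq_{il}\Big|=\Big|\sum_i\big(\lambda^i_k-\tfrac12\big)\Big(\frac{v_{ilj}}{y_{lj}}-q_{il}\Big)\Big|\le\frac{h\Delta}2.$$
Also $p_{lj}\in[0,1]^d$. So the stream qualities of each pool lie in a cube of side $s$, and we apply Proposition 1 with $\nu=\lceil s/\epsilon\rceil$.

For part 2, average an optimal solution of IPOP with a flow that certifies the margin. The average has value at least $z^{IPOP}/2$, and it satisfies (1d) with slack at least $\mu c_j/2\ge\mu Y_j/2$. Hence
$$z^{IPOP}(-\mu/2)\ge z^{IPOP}/2.\tag{8}$$
Apply Proposition 1 to $P(-\mu/2)$ with $s=1$ and $\nu=\lceil2/\mu\rceil$. The resulting solution is feasible for $P$.

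For part 3, use the instances $P$ and $P(\epsilon)$ of Proposition 2, noting that $z^S(\epsilon)\ge z^S$. □

**Remark 1.** Several ingredients above are familiar. Discretizing pool qualities is an established computational device (Pham et al. 2009). The potential $F_r$ combines Tikhonov regularization with a quadratic penalty, and $\pi_r$ is the usual multiplier estimate of a penalty method. Averaging with a Slater point is a standard way to restore feasibility.

## 4. The Exponent for the $pq$-Relaxation

Let $f_{\max}$ be the largest absolute weight of a path from an input to an output, and let $V_{\max}$ be the maximum of $\sum_jY_j$ over IPOP. If $z^S>0$, define
$$\Gamma=f_{\max}V_{\max}/z^S\ \ge1.$$
A factor $\log\Gamma$ allows us to lower the exponent to $2d+2$, and this is nearly optimal.

**Theorem 2 (Leading Term of the Exponent).**

1. *Let $S$ have mesh $h$ and let $\epsilon>0$. For every instance with $z^S>0$, with $s=\min\{1,h\Delta\}$,*
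$$z^S\le2\lceil\log_2(2\Gamma)\rceil\,\big(7d\lceil s/\epsilon\rceil\big)^{2d+2}\,z^*(\epsilon).$$
2. *Fix $d\ge6$. For all sufficiently small $\epsilon>0$, there is an instance with $d$ specifications whose $pq$-relaxation has $\Gamma=O(1/\epsilon)$ and*
$$z^{pq}/z^*(\epsilon)=\Omega\big(\epsilon^{-(2d-2\lceil\log_2d\rceil-5)}\big).$$
*The implied constants depend only on $d$.*

Thus, on instances with $\Gamma\le\epsilon^{-2}$, the worst-case exponent of $1/\epsilon$ for the $pq$-relaxation is $2d\pm O(\log d)$.

*Proof of part 1.* Split an optimal solution of the relaxation into batches as in Proposition 1, with $\nu=\lceil s/\epsilon\rceil$ and $\delta=1/(3d\nu)$. Put $N=\lceil\log_2(2\Gamma)\rceil$. The allocations form a polytope, so we may choose one that minimizes
$$\sum_rV_r(1+F_r)^N.$$
The initial allocation shows that the minimum is at most $2^NV_{\max}$. The batches with $F_r>3$ therefore have total volume at most $2^{-N}V_{\max}$, and total value at most $z^S/2$. Discard them.

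The remaining batches satisfy $\|e_r\|\le2\delta$ and $\|\pi_r\|\le2/\delta$. Their numbers $\omega_r=(1+F_r)^{N-1}$ lie in $[1,4^{N-1}]$. As in Claim 5, assign their prices to at most $(5/\delta^2)^d$ centers, each price within distance $\delta$ of its center.

Split $[1,4^{N-1}]$ into intervals whose endpoints have ratio at most $1+\delta^2/3$. Since $\ln(1+\delta^2/3)\ge0.3\delta^2$, at most $5N/\delta^2$ intervals are needed. Classify the batches by center and interval. There are at most $N(5/\delta^2)^{d+1}\le N(7d\nu)^{2d+2}$ classes, so some class $R$ has value at least $z^S/(2N(7d\nu)^{2d+2})$.

Let $r,r'\in R$ share a pool $l$. Label them so that $\omega_r=(1+\gamma)\omega_{r'}$ with $0\le\gamma\le\delta^2/3$, and put $\xi=u_{lr'}-u_{lr}$. No exchange decreases the minimized sum. Differentiating at $\tau=0$, using (6) and $V_r\sigma w_{lr}=\tau$, we get
$$\omega_r\langle u_{lr}-\pi_r,\xi\rangle\ \ge\ \omega_{r'}\langle u_{lr'}-\pi_{r'},\xi\rangle.$$
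Consequently,
$$\|\xi\|^2\le\langle\pi_{r'}-\pi_r,\xi\rangle+\gamma\langle u_{lr}-\pi_r,\xi\rangle\le\Big(2\delta+\frac{\delta^2}3\Big(1+\frac2\delta\Big)\Big)\|\xi\|\le3\delta\|\xi\|.$$
So $\|\bar u_l-u_{lr}\|\le3\delta$ for every pair with $r\in R$. Together with $\|e_r\|\le2\delta$, this gives (5), and Claim 1 finishes the proof. □

*Proof of part 2.* We build an instance in which at most one output can be profitable. Each output is indexed by a price and a target. Convex input costs create conflicts between different prices, and the windows create conflicts between different targets.

*A tree of cubes.* Put $H=\lceil\log_2d\rceil$, $k=H+2$, $D=d-k\ge1$ and $\zeta=D\epsilon$. Assume $\epsilon\le1/(2k)$. Let $B$ be the largest positive even integer with
$$\theta:=B^{-2^H}\ge32k\zeta.$$
It exists for small $\epsilon$, and maximality gives $\theta=O(\epsilon)$. For $0\le m\le H$, set $\ell_m=\theta^{1-2^{-m}}$. Then $\ell_0=1$. For $m<H$, the ratio $\ell_m/\ell_{m+1}$ is an even integer and $\ell_{m+1}^2=\theta\ell_m$.

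The root of the tree is $[0,1]^D$. A cube of depth $m<H$ is cut into subcubes of side $\ell_{m+1}$, and its children are the subcubes whose grid indices are all even. Distinct children are at distance at least $\ell_{m+1}$. There are $(2^H\ell_H)^{-D}$ leaves, and we identify each leaf with its lowest corner $\pi$.

Also choose a set $G\subset[0,1]^D$ of at least $(4k^2\epsilon)^{-D}$ points whose pairwise $\ell_\infty$-distances exceed $4k^2\epsilon$.

*The network.* There is one pool for each cube of the tree, and one output $(\pi,t)$ for each leaf $\pi$ and each $t\in G$. Since $D2^{-H}\le1$,
$$n=\Omega\big(\epsilon^{-(2D-1)}\big)=\Omega\big(\epsilon^{-(2d-2H-5)}\big).\tag{9}$$
Output $(\pi,t)$ has $k$ suppliers, numbered $m=0,\dots,H+1$. Each has a cost function $g_m$ and an *ideal point* $x_m\in[0,1]^D$, as follows.

- For $m<H$, the supplier is the pool of the depth-$m$ ancestor of $\pi$. If that cube has lowest corner $o$, then $g_m(x)=\langle o,x\rangle+\ell_m\|x\|^2/2$ and $x_m=(\pi-o)/\ell_m$.
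- Supplier $H$ is the pool of the leaf, with $g_H(x)=\langle\pi,x\rangle$ and $x_H=t$.
- Supplier $H+1$ is an input of capacity $1/k$ joined only to this output, with $g_{H+1}(x)=\langle\pi,x\rangle$ and $x_{H+1}=0$.

The cost function of a pool is the same for all its outputs.

Let $\mathbf e_0,\dots,\mathbf e_{H+1}$ be the unit vectors of $\mathbb R^k$. A pool of depth $m$ has one input for each point $x$ that is its ideal point for some output. This input has quality $(\mathbf e_m,x)$, and its arc to the pool has weight $-g_m(x)$. Supplier $H+1$ has quality $(\mathbf e_{H+1},0)$.

With $\bar x=\frac1k\sum_mx_m$, the window of the output is the single point $(\frac1k\mathbf 1,\bar x)$. The arc from supplier $m$ to the output has weight
$$g_m(x_m)-\langle\pi,x_m-\bar x\rangle+\zeta.$$
The capacities not yet specified are chosen large.

**Claim 7.** *$z^{pq}\ge n\zeta$ and $\Gamma=O(1/\epsilon)$.*

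Let every output draw $1/k$ from each supplier, using the input of its ideal point. This is feasible for IPOP and earns $\zeta$ per output. Take $q$ uniform at each pool. Then (1c) and (2) hold once the capacities are large enough. Moreover, $f_{\max}=O(1)$. In IPOP, supplier $H+1$ limits each output to one unit of flow, so $V_{\max}\le n$. ◇

**Claim 8.** *$z^*(\epsilon)\le4\zeta$.*

Take a feasible solution of $P(\epsilon)$ and an output $(\pi,t)$ with positive inflow. Let $w_m$ be the fraction it draws from supplier $m$, and let $p_m$ be the last $D$ coordinates of that supplier's quality. The window gives
$$|w_m-1/k|\le\epsilon,\qquad\Big\|\sum_mw_mp_m-\bar x\Big\|_\infty\le\epsilon.\tag{10}$$
In particular $w_m\ge1/(2k)$, so the inflow is at most $2$.

By convexity, a unit of material from supplier $m$ costs at least $g_m(p_m)$. Since $\nabla g_m(x_m)=\pi$, the value per unit delivered to this output is at most
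$$\begin{aligned}&\sum_mw_m\big(g_m(x_m)-g_m(p_m)-\langle\pi,x_m-\bar x\rangle+\zeta\big)\\&\qquad=\zeta+\Big\langle\pi,\ \bar x-\sum_mw_mp_m\Big\rangle-\sum_{m<H}\frac{w_m\ell_m}2\|p_m-x_m\|^2\\&\qquad\le2\zeta-\frac1{4k}\sum_{m<H}\ell_m\|p_m-x_m\|^2.\end{aligned}$$
So each output contributes at most $4\zeta$. If its contribution is positive, then $\ell_m\|p_m-x_m\|^2<8k\zeta\le\theta/4$ for all $m<H$. This gives
$$\|p_m-x_m\|<\frac{\ell_{m+1}}{2\ell_m}\qquad\forall m<H.\tag{11}$$

Suppose that $(\pi,t)$ and $(\pi',t')$ both contribute positively. If $\pi\ne\pi'$, let $m$ be the depth of their last common ancestor. Both outputs use its pool, and their ideal points there are at distance $\|\pi-\pi'\|/\ell_m\ge\ell_{m+1}/\ell_m$. This contradicts (11).

If $\pi=\pi'$, the two outputs have the same vectors $p_m$. Then (10) gives $\|t-t'\|_\infty/k\le2\epsilon+2k\epsilon\le4k\epsilon$, so $t=t'$. Hence at most one output contributes positively. ◇

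Since $z^*(\epsilon)\ge z^{pq}/n>0$, the two claims give $z^{pq}/z^*(\epsilon)\ge n/4$. Now apply (9). □

## 5. An Approximation Algorithm and its Limits

All data in this section are rational.

**Theorem 3 (Approximability Under a Tolerance or a Margin).**

1. *Given an instance $P$ and $\epsilon>0$, a deterministic polynomial-time algorithm finds a feasible solution of $P(\epsilon)$ of value at least $z^*/\min\{n,\rho(\lceil1/\epsilon\rceil)\}$.*
2. *Given an instance $P$ of margin $\mu>0$, a deterministic polynomial-time algorithm finds a feasible solution of $P$ of value at least $z^*/\min\{n,2\rho(\lceil2/\mu\rceil)\}$.*
3. *For each $d\ge17$ there is $C_d>0$ with the following property. Fix a sufficiently small $\epsilon>0$ and put $A=C_d\,\epsilon^{-(d-4\sqrt d)}$. For instances with $d$ specifications, it is NP-hard to find a feasible solution of $P(\epsilon)$ of value at least $z^*/A$. It is also NP-hard to approximate such instances within $A$ when their margin is at least $\epsilon$.*

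*Proof of parts 1 and 2.* Let $\nu=\lceil1/\epsilon\rceil$. If $\nu>n$, then $\rho(\nu)>n$, and the algorithm of Dey and Gupte suffices. Otherwise, also solve IPOP, carry out both constructions of Proposition 1 with $s=1$, and return the best of the three solutions. We check the running time.

The decomposition into batches takes polynomial time by the algorithmic form of Carathéodory's theorem (Grötschel et al. 1988). Since $1/\delta\le3dn$, Claim 4 uses polynomially many exchanges. Their coefficients $\tau/y_{lr}$ come from a list of polynomial size that is fixed in advance. So each exchange multiplies a common denominator of the compositions by one fixed integer of polynomial length, and all numbers keep polynomial length.

The centers in Claim 5 are chosen greedily. Claim 2 is derandomized by conditional expectations, using only the colors that occur. This proves part 1.

For part 2, compute $\mu$ and apply part 1 to $P(-\mu/2)$ with $\epsilon=\mu/2$. The guarantee just proved holds relative to the IPOP value, so (8) gives the factor $2\rho(\lceil2/\mu\rceil)$. Return the better of this solution and the solution of Dey and Gupte for $P$. □

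Part 3 uses the following result.

**Theorem 4 (Hardness of Constraint Satisfaction (Chan 2016)).** *Let $k\ge3$, let $G$ be a finite abelian group, and let $C$ be a proper subgroup of $G^k$. Suppose that any two coordinates of a uniformly random element of $C$ are independent and uniform on $G$. Consider systems of constraints $(x_{i_1}-\beta_1,\dots,x_{i_k}-\beta_k)\in C$, with variables and constants in $G$ and nonnegative weights summing to $1$. Let $\mathrm{val}$ be the largest weight satisfied by one assignment. For every fixed, sufficiently small $\eta>0$, it is NP-hard to distinguish $\mathrm{val}\ge1-\eta$ from $\mathrm{val}\le|C|/|G|^k+\eta$.*

**Proposition 3.** *Fix $k$, $G$, $D\ge1$, $d\ge k(D+1)$ and $\epsilon\in(0,1)$ with $|G|\le(4k\epsilon)^{-D}$. From a system as in Theorem 4, one can construct in polynomial time an instance $P$ with $d$ specifications such that*
$$\mathrm{val}\le z^*\le z^*(\epsilon)\le k^k\,\mathrm{val},$$
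*and $P(\epsilon)$ has margin at least $\epsilon$.*

*Proof.* Identify the elements of $G$ with points of $[0,1]^D$ whose pairwise $\ell_\infty$-distances exceed $4k\epsilon$. Divide the specifications into $k$ blocks of length $D+1$. Any remaining specifications are identically zero.

For each $m\le k$ and $\alpha\in G$, create an input whose quality is $(1,\alpha)$ in block $m$ and zero elsewhere. For each variable $x$ and each $m\le k$, create a pool $(x,m)$ fed by all inputs of block $m$.

Consider a constraint, and list its distinct variables as $x_1,\dots,x_{k'}$, where $k'\le k$. For each satisfying assignment $(\alpha_1,\dots,\alpha_{k'})$, create an output of capacity $1$ fed by the pools $(x_m,m)$, $m\le k'$. Its incoming arcs have the weight of the constraint. Its window is the single point that equals $(1,\alpha_m)/k'$ in each block $m\le k'$ and zero elsewhere. All other weights are zero, and all other capacities are large.

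Given an assignment, feed each pool $(x,m)$ only from the input that represents the value of $x$. Each satisfied constraint then has an output that can be filled. Thus $z^*\ge\mathrm{val}$. In IPOP, all outputs can be filled simultaneously at their exact qualities, which proves the assertion about the margin.

Conversely, take a feasible solution of $P(\epsilon)$. Suppose a used pool $(x,m)$ has quality $(1,p)$ in block $m$. Label it $\alpha$ if $\|p-\alpha\|_\infty\le2k\epsilon$. At most one $\alpha$ qualifies. Label all remaining pools arbitrarily.

Suppose that the output for $(\alpha_1,\dots,\alpha_{k'})$ has positive inflow and draws a fraction $w$ from $(x_m,m)$. Then $|w-1/k'|\le\epsilon$ and $\|wp-\alpha_m/k'\|_\infty\le\epsilon$. Hence $\|p-\alpha_m\|_\infty\le2k'\epsilon$, and this pool has label $\alpha_m$. So each constraint has at most one output with positive inflow.

Now give each variable $x$ the label of $(x,m)$, where $m$ is uniformly random and independent for different variables. A constraint that has an output with positive inflow is satisfied with probability at least $k^{-k}$. Therefore $z^*(\epsilon)\le k^k\,\mathrm{val}$. □

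*Proof of part 3 of Theorem 3.* Put $k=\lfloor\sqrt d\rfloor$ and $D=\lfloor d/k\rfloor-1$. Let $Q$ be the largest power of two not exceeding $(4k\epsilon)^{-D}$. For small $\epsilon$ we have $Q\ge k$. Choose distinct $t_1,\dots,t_k\in\mathbb F_Q$, and take $G=\mathbb F_Q$ and
$$C=\{(\alpha+\beta t_m)_{m\le k}:\ \alpha,\beta\in\mathbb F_Q\}.$$
This subgroup satisfies the hypothesis of Theorem 4. Hence it is NP-hard to distinguish $\mathrm{val}\ge1/2$ from $\mathrm{val}\le2Q^{2-k}$.

By Proposition 3, the first task applied to $P$, or the second applied to $P(\epsilon)$, distinguishes these cases whenever $A<Q^{k-2}/(4k^k)$. Finally, $Q>(4k\epsilon)^{-D}/2$, and $d/k\le k+2$ gives
$$D(k-2)\ge(d/k-2)(k-2)\ge d-4k\ge d-4\sqrt d.$$
A suitable $C_d$ therefore exists. □

## 6. Comments

The ratio $n$ is a feature of instances that have many specifications or a small margin. We add two observations on the scope of Theorem 1.

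First, a bounded number of inputs can replace a bounded number of specifications. Apply Proposition 1 with each $\lambda^i$ replaced by the $i$th unit vector of $\mathbb R^{|I|}$, and each window replaced by the composition of that output in the relaxed solution. An error of $\epsilon/|I|$ in every share changes each true specification by at most $\epsilon$. Hence $z^S\le\rho(\lceil|I|/\epsilon\rceil)\,z^*(\epsilon)$, where $\rho$ is evaluated with $|I|$ in place of $d$.

Second, even without a margin, the exact ratio can be bounded for most choices of the window widths. The passage from a relaxed benchmark to most parameter values follows the idea of loose competitiveness (Young 2002).

**Corollary 1.** *Let $S$ have mesh $h$, let $s=\min\{1,h\Delta\}$, and suppose $z^S>0$. For $T>0$ and $\eta\in(0,1)$, put*
$$\epsilon=\frac{\eta T}{1+\log_2(z^S(T)/z^S)}.$$
*Then $z^S(t)\le2\rho(\lceil s/\epsilon\rceil)\,z^*(t)$ for all $t\in[0,T]$ outside a set of measure at most $\eta T$.*

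*Proof.* The function $\varphi(t)=\log_2z^S(t)$ is nondecreasing, so
$$\int_\epsilon^T\big(\varphi(t)-\varphi(t-\epsilon)\big)\,dt\le\epsilon\big(\varphi(T)-\varphi(0)\big).$$
The set where $t<\epsilon$ or the integrand exceeds $1$ thus has measure at most $\epsilon(1+\varphi(T)-\varphi(0))=\eta T$. For every other $t$ we have $z^S(t)\le2z^S(t-\epsilon)$. Apply part 1 of Theorem 1 to $P(t-\epsilon)$. □

Two questions remain open.

**Question 1. The exact exponent.** With no bound on $\Gamma$, the worst-case exponent of $1/\epsilon$ in $z^{pq}/z^*(\epsilon)$ lies between $2d-O(\log d)$ and $5d+3$. Is it $2d+o(d)$? Can a polynomial-time algorithm attain $d+o(d)$?

**Question 2. Arcs between pools.** Our proofs use that every path meets at most one pool. Does a bound depending only on $d$ and $\epsilon$ hold for generalized pooling networks?
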